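# Secrecy From Differentiated Noise: Secure Degrees of Freedom of Gaussian Relay Networks With a Generic Multi-Antenna Eavesdropper

Claude

*Autonomous unpublished manuscript*

### Abstract

Structured codes are known to give one-hop Gaussian wiretap channels with helpers a secrecy rate that grows with power. In this work, we treat real, time-invariant, full-duplex Gaussian relay networks with one source and one destination. The topology, the antenna numbers and the gains between legitimate nodes are arbitrary, and all gains are known. Let $\mu$ be the min-cut rank and $m$ the total number of transmit antennas. Suppose that an eavesdropper hears all of them with $E<m$ antennas, and put $\kappa=m-E$. For almost all gains of the eavesdropper, we prove that the secure degree of freedom lies between $\mu\kappa/(\kappa+\min\{\mu,E\})$ and $\min\{\mu,\kappa\}$. These bounds are within a factor of two, whatever the size of the network. The lower bound is exact for several families, including equal-width layered networks of single-antenna relays with nonsingular hops. If instead the eavesdropper's gains are arbitrary and the nonzero gains of the network are generic, then either the secrecy capacity is bounded or the secure degree of freedom is at least $1/2$. The codes rest on one device: each node transmits structured noise, and later jams with an algebraic *derivative* of that noise with respect to the channel gains.

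## I. INTRODUCTION

Information theoretic secrecy began with Shannon's study of cipher systems [1]. Wyner [2] and Csiszár and Körner [3] showed that a difference between the channels of the receiver and the eavesdropper can take the place of a key. In a Gaussian channel, another transmitter can enlarge this difference by jamming [4]. With single antennas, full connectivity and Gaussian codebooks, however, the resulting rate saturates as the power grows [5].

He and Yener [6] removed the saturation with structured codes. They proved that one cooperative jammer yields a positive secure degree of freedom (s.d.o.f.) on every fully connected scalar channel that is not degraded, and they achieved $1/2$ when the cross ratio of the gains is an algebraic irrational. Xie and Ulukus [7] then showed that $M$ helpers give exactly $M/(M+1)$ for almost all gains, even without knowledge of the eavesdropper's channel [8]. Nafea and Yener [9] solved the case of one multi-antenna jammer.

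These results concern a single hop. Without secrecy, arbitrary relay networks are well understood: their capacity is within a constant of the cut-set bound [10]. With secrecy, there are achievable rates for general networks [11], and sharper results for particular structures, such as the diamond channel [12], symmetric layered networks with analog relaying [13], and two-unicast layered networks whose destinations eavesdrop on each other [14]. To our knowledge, the s.d.o.f. of a general relay network has not been determined even up to a constant factor.

The hard case is an eavesdropper with many antennas. She hears the message again at every hop. To fill all $E$ of her dimensions with noise, in the manner of [8], the $m$ transmit antennas must each jam with $E/m$ degrees of freedom. Even with perfect alignment, this leaves a receiver only the fraction $1-E/m$ of its signal space. Against 99 eavesdropping antennas, a network with 100 transmit antennas would keep one percent of its rate. We show that such a network has at least $1/2$ secure degree of freedom, provided that the source can reach the destination and the eavesdropper's gains are generic.

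*Our first contribution is to determine the s.d.o.f. of every Gaussian relay network within a factor of two, against a generic eavesdropper who hears all transmitters.*

Let $\mu\ge1$ be the min-cut rank and let $\kappa=m-E\ge1$. The s.d.o.f. $D$ satisfies

$$\max\Big\{\frac1\mu,\frac1\kappa\Big\}\ \le\ \frac1D\ \le\ \frac1\mu+\frac1\kappa .$$

Nothing is assumed about the gains between legitimate nodes. The network may have cycles, and its matrices may be rational or rank deficient. For every pair $(\mu,\kappa)$, each of the two bounds is attained by some network.

*Our second contribution is a converse that gives the exact s.d.o.f., against the same eavesdropper, for networks with enough bottlenecks.*

It covers line networks and equal-width layered networks with any number of hops and any $E<m$. The value $M/(M+1)$ of [7] is the case $\mu=E=1$ of the resulting formula.

*Our third contribution is a gap theorem for an arbitrary eavesdropper and a network with generic nonzero gains.*

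Here the secrecy capacity is either bounded or has s.d.o.f. at least $1/2$, and a connectivity test decides which. Among such networks, the one-helper channel of [6] therefore has the smallest positive s.d.o.f.

The codes have two phases. In the first, every node transmits structured noise and every receiver decodes the combination that it hears. In the second, every node adds to its signal a formal derivative of its earlier noise, taken with respect to the eavesdropper's gains. This derivative commutes with the legitimate gains, so all legitimate receivers can cancel it. It does not commute with the eavesdropper's gains, and the extra term in the product rule masks the message.

We build on several earlier ideas. Constellations generated by products of gains come from interference alignment [15], [16]; see [17] for the connection with sumsets. Secrecy is obtained as in [6], from the fact that a real sum of structured signals leaks little. Jamming that is aligned at the legitimate receiver appears in [8]. The closest relatives of our second phase are ergodic alignment [18], which combines two channel uses with different gains, and aligned network diagonalization [19], in which relays remodulate decoded integers. The converse extends the two lemmas of [7] to interactive networks. We have not seen derivations used for coding in these works.

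Section II presents the algebraic tools. Section III gives the model and the main results. Section IV derives the achievable s.d.o.f., and Section V the upper bounds and exact values. Section VI treats an eavesdropper with arbitrary gains. Section VII concludes. The longer proofs are in the appendices. Logarithms are to base 2.

## II. Results on Derivations and Constellations

A *derivation* is a map $\partial:\mathbf R\to\mathbf R$ such that $\partial(a+b)=\partial a+\partial b$ and $\partial(ab)=a\,\partial b+b\,\partial a$. We apply it entrywise to vectors and matrices. For a real matrix $\mathbf A$ and a real vector $x$, the product rule reads

$$\mathbf A\,\partial x=\partial(\mathbf Ax)-(\partial\mathbf A)\,x. \tag{1}$$

We use the following standard fact [20, Ch. VIII, §5].

*Fact 1:* Let $\mathbf F\subset\mathbf R$ be a field, and let $\xi_1,\dots,\xi_r\in\mathbf R$ be algebraically independent over $\mathbf F$. For any real $\gamma_1,\dots,\gamma_r$ there is a derivation that vanishes on $\mathbf F$ and has $\partial\xi_i=\gamma_i$ for all $i$.

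On $\mathbf F(\xi_1,\dots,\xi_r)$ this is the formal derivative $\sum_i\gamma_i\,\partial/\partial\xi_i$, and in characteristic zero it extends to larger fields. Our codes evaluate it at finitely many points, so for them it is a lookup table.

A nonzero derivation is discontinuous, and a receiver must remove the channel noise before applying it. The next lemma allows this at a negligible cost in degrees of freedom, without any Diophantine condition.

*Lemma 1:* Fix a finite set $\mathcal C\subset\mathbf R$ containing 1, an integer $a\ge1$, finitely many derivations, and $\varepsilon>0$. There is $\lambda>0$ such that, for every sufficiently large integer $q$, there are finite sets $\mathcal U\subset\mathcal Y\subset\mathbf R$ with the following properties.

1) Every sum of at most $a$ terms $cu$, with $c\in\mathcal C$ and $u\in\mathcal U$, lies in $\mathcal Y$.

2) Distinct points of $\mathcal Y$ are at distance at least $q$.

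3) $|\mathcal U|=2^{\lambda q}$ and $|\mathcal Y|\le2^{(1+\varepsilon)\lambda q}$.

4) For $y\in\mathcal Y$ and each given derivation, $|y|$ and $|\partial y|$ are at most $2^{(1+\varepsilon)\lambda q}$.

*Proof:* See Appendix A. ∎

*Remark 1:* The one-helper channel shows how these tools work together. Apart from noise, let the receiver see $X_1+X_2$ and the eavesdropper $X_1+gX_2$, where $g$ is transcendental. Take $\partial g=1$.

In the first channel use, the nodes send independent uniform $x_1,x_2\in\mathcal U$. In the second, they send $w+\partial x_1$ and $\partial x_2$, where $w\in\mathcal U$ is the message. The receiver decodes $x_1+x_2$, differentiates it, and subtracts the result to get $w$. By (1), the eavesdropper sees

$$x_1+gx_2,\qquad \partial(x_1+gx_2)+w-x_2 .$$

These are functions of the pair $(x_1+gw,\ x_2-w)$, which carries at most $2\log(|\mathcal Y|/|\mathcal U|)$ bits about $w$. Two channel uses thus deliver one secure degree of freedom. □

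## III. The Gaussian Relay Network With an Eavesdropper

### A. System Model and Metric

There are $N$ legitimate nodes, including a source $s$ and a destination $d\ne s$. Each has any number of transmit and receive antennas, possibly zero. There are $m$ transmit antennas in all, and the eavesdropper has $E\ge1$ antennas. At time $t$, node $i$ and the eavesdropper observe

$$Y_{i,t}=\sum_{j\ne i}\mathbf H_{ij}X_{j,t}+Z_{i,t},\qquad Y_{e,t}=\mathbf GX_t+Z_{e,t}. \tag{2}$$

Here $X_t\in\mathbf R^m$ stacks the inputs $X_{j,t}$, and all noise entries are independent standard Gaussians. The gains are real, constant and known to everyone. We write $\mathbf H=(\mathbf H_{ij})$, with $\mathbf H_{ii}=0$, and $\mathbf Q(\mathbf H)$ for the field generated by its entries.

The source holds a uniformly distributed message $W$. Each node has private randomness, and there is no common randomness. The input $X_{j,t}$ is a function of the randomness of node $j$, of its past observations $Y_j^{t-1}$, and, if $j=s$, of $W$. Each node has average power at most $P$.

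A rate $R$ is achievable if there are codes of length $n\to\infty$, with at least $2^{nR}$ messages, for which the destination's estimate $\hat W$ satisfies

$$\Pr(\hat W\ne W)\to0,\qquad \tfrac1nI(W;Y_e^n)\to0 .$$

The secrecy capacity $C_s(P)$ is the supremum of the achievable rates.

*Definition 1:* The secure degree of freedom is

$$D=\limsup_{P\to\infty}\frac{C_s(P)}{\frac12\log P}.$$

All our lower bounds also hold for the limit inferior. They hold with strong secrecy, $I(W;Y_e^n)\to0$, and even when the eavesdropper has no noise.

*Definition 2:* A *cut* is a set $\Omega$ of nodes with $s\in\Omega$ and $d\notin\Omega$. Let $\mathbf H_{\Omega^c,\Omega}$ be the matrix from the transmit antennas in $\Omega$ to the receive antennas outside it. The *min-cut rank* is

$$\mu=\min_\Omega\ \operatorname{rank}\mathbf H_{\Omega^c,\Omega}.$$

*Definition 3:* For a set $F$ of eavesdropper antennas, let $\mathcal N(F)$ be the set of transmit antennas that have a nonzero gain to some member of $F$. The *surplus* is

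$$\kappa=\min_{F\ne\emptyset}\big(|\mathcal N(F)|-|F|\big).$$

If $\mathbf G$ has no zero entry, then $\kappa=m-E$.

*Definition 4:* Let $\mu\ge1$. A *bottleneck* is a set $J$ of nodes, not containing $s$ and having exactly $\mu$ transmit antennas in total, such that some cut $\Omega\supset J$ has

$$\operatorname{rank}\mathbf H_{\Omega^c,\Omega}=\operatorname{rank}\mathbf H_{\Omega^c,J}=\mu .$$

### B. Relationship With Other Wiretap Channels

The model contains the following channels.

1) With no nodes besides $s$ and a silent $d$, it is the MIMO wiretap channel.

2) Nodes without receive antennas are the cooperative jammers of [6]–[9].

3) Nodes that both receive and transmit may relay, jam, or provide feedback. The destination may do so as well.

4) A sparse $\mathbf G$ describes distributed eavesdroppers who each hear part of the network and pool their observations.

### C. Main Results

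*Theorem 1:* Let $\mathbf H$ be arbitrary. Suppose that $\kappa\ge1$ and that the nonzero entries of $\mathbf G$ are algebraically independent over $\mathbf Q(\mathbf H)$. Then

$$D\ \ge\ \frac{\mu\kappa}{\kappa+\min\{\mu,E\}}. \tag{3}$$

The field $\mathbf Q(\mathbf H)$ is countable. Hence, for every $\mathbf H$ and every zero pattern of $\mathbf G$, the independence condition holds for almost all values of the remaining entries.

*Theorem 2:* Let $\mathbf H$ be arbitrary. Suppose that $E<m$, that $\mathbf G$ has no zero entry, and that any $E$ columns of $\mathbf G$ are linearly independent. Then $\kappa=m-E$ and

$$D\le\min\{\mu,\kappa\}. \tag{4}$$

Suppose in addition that there are $L\ge1$ pairwise disjoint bottlenecks.

1) If $\kappa\ge\mu L$, then $D\le\kappa/(L+1)$.

2) If $\kappa\le\mu L$, and either $\mu$ divides $\kappa$ or each node of these bottlenecks has one transmit antenna, then $D\le\mu\kappa/(\mu+\kappa)$.

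When all entries of $\mathbf G$ are algebraically independent over $\mathbf Q(\mathbf H)$, both theorems apply. This gives the factor of two.

*Corollary 1:* For every $\mathbf H$, every $E<m$ and almost every $\mathbf G\in\mathbf R^{E\times m}$,

$$\tfrac12\min\{\mu,\,m-E\}\ \le\ D\ \le\ \min\{\mu,\,m-E\}.$$

Theorems 1 and 2 are proved in Sections IV and V. The result for arbitrary $\mathbf G$ is Theorem 3 in Section VI.

*Remark 2:* Theorem 1 needs some condition on the gains. The degraded one-helper channel has $\mu=\kappa=1$ and $D=0$ [6]. □

## IV. Achievable Secure Degree of Freedom

### A. Reduction to Linear Algebra

Fix integers $B,n\ge1$ and derivations $\partial_{t,b}$ for $1\le t\le n$ and $1\le b\le B$. A *linear scheme* is the following noiseless system.

The source holds a vector $w\in\mathbf R^\ell$. Each node $j$ holds a real vector $u_j$ of private keys, and $u$ stacks these vectors. Node $j$ forms input vectors $x_j^1,\dots,x_j^B$ that are linear in $u_j$. For $t=1,\dots,n$, it also forms an input vector $p_{j,t}$ that is linear in $u_j$, in $y_{j,1},\dots,y_{j,t-1}$, and, if $j=s$, in $w$. In stacked form,

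$$y_t=\mathbf Hp_t-\sum_{b=1}^B(\partial_{t,b}\mathbf H)\,x^b,\qquad v_t=\mathbf Gp_t-\sum_{b=1}^B(\partial_{t,b}\mathbf G)\,x^b. \tag{5}$$

*Lemma 2:* Suppose that a linear scheme has the following two properties.

(R) The vector $w$ is a linear function of $u_d,y_{d,1},\dots,y_{d,n}$.

(S) For some real matrix $\Theta$, all the vectors $\mathbf Gx^b$ and $v_t$ are functions of $u+\Theta w$.

Then $D\ge\ell/(B+n)$.

*Proof:* See Appendix B. ∎

*Remark 3:* In (5), the earlier signals $x^b$ are heard again through the matrices $\partial_{t,b}\mathbf H$ and $\partial_{t,b}\mathbf G$. By Fact 1, the code designer chooses these matrices wherever the gains are algebraically independent. □

We also need a code without secrecy. The next lemma is a real-field form of the max-flow min-cut theorem for linear networks [10], [21]. We include a short proof.

*Lemma 3:* Let $\mu\ge1$. There is an integer $\tau\ge0$ such that, for every $n>\tau$, linear operations at the nodes convey $\mu(n-\tau)$ real numbers from $s$ to $d$ in $n$ uses of the noiseless network $y_t=\mathbf Hp_t$.

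*Proof:* See Appendix C. ∎

### B. Proof of Theorem 1

We may assume $\mu\ge1$.

*Step 1: directions hidden from the eavesdropper.* We construct an $m\times\kappa$ matrix $\mathbf K$ with $\mathbf{GK}=0$ and the following property:

$$\text{every }E\times\kappa\text{ matrix equals }\Gamma\mathbf K\text{ for some }\Gamma\text{ that is zero wherever }\mathbf G\text{ is zero.} \tag{6}$$

Fix an eavesdropper antenna $f$. In the bipartite graph of the nonzero entries of $\mathbf G$, add $\kappa$ copies of $f$. Hall's condition holds by Definition 3. Hence there is a set $A_f\subset\mathcal N(\{f\})$ of size $\kappa$ such that the $E$ rows of $\mathbf G$ can be matched to columns outside $A_f$. The corresponding $E\times E$ minor is a nonzero polynomial in the nonzero entries of $\mathbf G$, so it does not vanish. A vector of $\ker\mathbf G$ can therefore take arbitrary values on $A_f$.

Choose the columns of $\mathbf K$ generically in $\ker\mathbf G$. Then, for every $f$, the rows of $\mathbf K$ indexed by $A_f$ form a nonsingular matrix. Solving for each row of $\Gamma$ separately gives (6).

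*Step 2: the part of the message that must be masked.* Take the code of Lemma 3, with $\ell=\mu(n-\tau)$. Its transmitted vectors are linear in the message, say $p_t=\mathbf S_tw$. The map

$$w\longmapsto(\mathbf{GS}_1w,\dots,\mathbf{GS}_nw)$$

has rank at most $n\min\{\mu,E\}$. Put $B=\lceil n\min\{\mu,E\}/\kappa\rceil$. The map then factors through $(\mathbf R^\kappa)^B$. That is, there are $\kappa\times\ell$ matrices $\Pi_b$ and $E\times\kappa$ matrices $\mathbf C_{t,b}$ with

$$\mathbf{GS}_t=\sum_{b=1}^B\mathbf C_{t,b}\Pi_b .$$

*Step 3: the derivations.* By (6), choose $\Gamma_{t,b}$, zero wherever $\mathbf G$ is zero, with $\Gamma_{t,b}\mathbf K=-\mathbf C_{t,b}$. By Fact 1 there are derivations with

$$\partial_{t,b}\mathbf H=0,\qquad\partial_{t,b}\mathbf G=\Gamma_{t,b}.$$

Let the keys of node $j$ be the vectors $x_j^1,\dots,x_j^B$ themselves, and run the code of Lemma 3 unchanged. Since $y_t=\mathbf Hp_t$ in (5), property (R) holds. At the eavesdropper,

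$$\mathbf Gx^b=\mathbf G\,(x^b+\mathbf K\Pi_bw)$$

and

$$v_t=\sum_b\big(\mathbf C_{t,b}\Pi_bw-\Gamma_{t,b}x^b\big)=-\sum_b\Gamma_{t,b}\,(x^b+\mathbf K\Pi_bw).$$

Thus (S) holds with $\Theta w=(\mathbf K\Pi_bw)_b$. Lemma 2 gives

$$D\ge\frac{\mu(n-\tau)}{n+\lceil n\min\{\mu,E\}/\kappa\rceil},$$

and letting $n\to\infty$ proves (3). ∎

*Remark 4:* Step 2 explains why the size of the network does not enter. However often the relays repeat the message, the eavesdropper's view of it has at most $\mu$ dimensions per channel use, and only these are masked. Each noise transmission supplies $\kappa$ dimensions of mask. □

## V. Upper Bounds and Exact Values

The converse measures the new randomness that each node adds to the network. Secrecy requires this randomness, but at a bottleneck it displaces the message. For one hop, these are the "secrecy penalty" and "role of a helper" lemmas of [7]. In this section and in Appendices D and E, $O(1)$ denotes a quantity bounded in terms of the network and its gains alone.

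*Lemma 4:* Assume that $\mathbf G$ is as in Theorem 2. Let $R$ be achievable at power $P\ge2$. There are numbers $\rho_j\ge0$, one for each node, with the following properties.

1) If a set $J$ of nodes has $a\le\kappa$ transmit antennas in total, then

$$R\le\sum_{j\in J}\rho_j+\frac{\kappa-a}2\log P+O(1). \tag{7}$$

2) If $J$ is empty or is a bottleneck, then

$$R+\sum_{j\in J}\rho_j\le\frac\mu2\log P+O(1). \tag{8}$$

*Proof:* See Appendix D. ∎

*Proof of Theorem 2:* Taking $J=\emptyset$ in (7) and (8) gives (4). Next, let $\rho$ be the sum of the $\rho_j$ over all $L$ bottlenecks. Adding their inequalities (8) gives

$$LR+\rho\le\frac{\mu L}2\log P+O(1). \tag{9}$$

If $\kappa\ge\mu L$, apply (7) to the union of the bottlenecks and add (9). The result is $(L+1)R\le\frac\kappa2\log P+O(1)$, which proves part 1.

For part 2, choose a set of nodes with exactly $\kappa$ transmit antennas as follows. If $\mu$ divides $\kappa$, take $\kappa/\mu$ of the bottlenecks uniformly at random. Otherwise, take $\kappa$ of their $\mu L$ single-antenna nodes uniformly at random. In both cases each node is chosen with probability $\kappa/(\mu L)$. Averaging (7) and then using (9),

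$$R\le\frac{\kappa}{\mu L}\,\rho+O(1)\le\frac\kappa\mu\Big(\frac\mu2\log P-R\Big)+O(1).$$

This rearranges to the stated bound. ∎

*Corollary 2:* Let $E<m$, and let all entries of $\mathbf G$ be algebraically independent over $\mathbf Q(\mathbf H)$.

1) *Layered networks.* Suppose that the source has $\mu$ transmit antennas, that the destination has $\mu$ receive antennas and does not transmit, and that $L\ge1$ layers of $\mu$ single-antenna relays lie between them. Suppose that the only links are from each layer to the next, and that every hop matrix is nonsingular. Then $m=\mu(L+1)$ and

$$D=\frac{\mu\,(m-E)}{m-E+\min\{\mu,E\}}. \tag{10}$$

2) *Networks heard entirely by the destination.* Suppose that every node other than $d$ has one transmit antenna. Suppose that $d$ does not transmit, has one receive antenna, and hears all the other nodes. Whatever the remaining links are,

$$D=\frac{m-E}{m-E+1}.$$

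*Proof:* In part 1, we first check that the min-cut rank is $\mu$. Let a cut contain $a_k$ antennas of layer $k$, with $a_0=\mu$ at the source and $a_{L+1}=0$ at the destination. The cut matrix is block diagonal, with one block for each hop. Block $k$ consists of $a_k$ columns and $\mu-a_{k+1}$ rows of a nonsingular matrix, so its rank is at least $a_k-a_{k+1}$. These numbers sum to $\mu$. A cut between two layers has rank exactly $\mu$, so each relay layer is a bottleneck.

If $E\le\mu$, then $\kappa\ge\mu L$, and part 1 of Theorem 2 gives $D\le\kappa/(L+1)=\mu\kappa/m$. If $E\ge\mu$, part 2 applies. In both cases the bound equals (3).

In part 2, we have $\mu=1$. Each of the $m-1$ transmitters other than $s$ is a bottleneck for the cut that isolates $d$. Since $\kappa\le m-1$, part 2 of Theorem 2 meets (3). ∎

*Remark 5:* No better bounds in terms of $\mu$ and $\kappa$ alone are possible. A layered network with $\mu L\ge\kappa$ and $E=\mu(L+1)-\kappa$ has $D=\mu\kappa/(\mu+\kappa)$. A generic MIMO wiretap channel with $\mu+\kappa$ transmit antennas, $\mu$ receive antennas and $E=\mu$ attains $\min\{\mu,\kappa\}$ by transmitting in $\ker\mathbf G$. Taking $\kappa=\mu$ shows that the factor of two in Corollary 1 is sharp. □

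## VI. An Eavesdropper With Arbitrary Gains

We now let $\mathbf G$ be any real matrix and differentiate with respect to the gains of the network instead.

Call a transmit antenna *exposed* if its coordinate vanishes on $\ker\mathbf G$, and *hidden* otherwise. The input of an exposed antenna is a linear function of $\mathbf GX_t$. Let $\mathcal R$ consist of $d$ and all nodes that have a directed path of nonzero links to $d$. The *hidden graph* is the undirected graph on $\mathcal R$ in which two nodes are adjacent if one of them has a nonzero gain from a hidden antenna of the other.

*Theorem 3:* Let $\mathbf G$ be arbitrary, and let the nonzero entries of $\mathbf H$ be algebraically independent over $\mathbf Q(\mathbf G)$.

1) If the hidden graph contains a path from $s$ to $d$, then $D\ge1/2$.

2) Otherwise, $C_s(P)$ is bounded in $P$.

*Proof:* See Appendix E. ∎

*Remark 6:* The constant $1/2$ is best possible, since the generic one-helper channel attains it by Corollary 2. The path in part 1 may run against the direction of the links, and every antenna of the source may be exposed. □

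## VII. Conclusion

We have shown that the gain from structured jamming found in [6] persists in relay networks of any size. Against a generic eavesdropper who hears all transmitters and has $E<m$ antennas, the min-cut rank and the number $m-E$ determine the s.d.o.f. within a factor of two. For the networks of Corollary 2, we have found its exact value. When the nonzero gains of the network are generic, no eavesdropper can force the s.d.o.f. strictly between $0$ and $1/2$.

The results are asymptotic in the power and use exact knowledge of the gains. We have not determined where a general network lies between (3) and (4).

## Appendix A
## Proof of Lemma 1

Let $\Lambda_T$ be the additive group generated by the products of at most $T$ elements of $\mathcal C$. It is free abelian, and its rank $\nu_T$ satisfies $1\le\nu_T\le(T+1)^{|\mathcal C|}$. Since the growth is polynomial, some $T$ has $\nu_{T+1}\le(1+\varepsilon/3)\nu_T$. Fix this $T$, and fix bases of $\Lambda_T$ and $\Lambda_{T+1}$.

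Let $\mathcal A$ be the set of elements of $\Lambda_T$ whose coordinates lie in $\{0,\dots,Q-1\}$. Let $\mathcal B$ be the set of sums of at most $a$ terms $c\alpha$, with $c\in\mathcal C$ and $\alpha\in\mathcal A$. Then $\mathcal A\subset\mathcal B\subset\Lambda_{T+1}$, and the elements of $\mathcal B$ have coordinates of size $O(Q)$. Hence

$$|\mathcal A|=Q^{\nu_T},\qquad\beta:=|\mathcal B-\mathcal B|=O(Q^{\nu_{T+1}}).$$

Fix $Q\ge2$ so large that $\beta\le|\mathcal A|^{1+\varepsilon/2}$. Put $\lambda=\log|\mathcal A|$, and let $\delta$ be the least positive element of $\mathcal B-\mathcal B$.

Draw integers $r_1,\dots,r_q$ independently and uniformly from $\{1,\dots,A\}$, where

$$A=\big\lceil2\beta^q(2q/\delta+1)\big\rceil .$$

Consider a nonzero tuple $(z_k)\in(\mathcal B-\mathcal B)^q$, and an index $k$ with $z_k\ne0$. Given all the other weights, at most $2q/\delta+1$ values of $r_k$ make $|\sum_ir_iz_i|<q$. By the union bound over fewer than $\beta^q$ tuples, some choice of weights has $|\sum_ir_iz_i|\ge q$ for every nonzero tuple. Fix such weights and define

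$$\mathcal U=\Big\{\sum_kr_k\alpha_k:\alpha_k\in\mathcal A\Big\},\qquad\mathcal Y=\Big\{\sum_kr_kb_k:b_k\in\mathcal B\Big\}.$$

Property 1 follows from the definition of $\mathcal B$. The choice of weights gives property 2 and shows that different tuples give different sums. Thus $|\mathcal U|=|\mathcal A|^q$ and $|\mathcal Y|\le\beta^q$, which is property 3.

The weights are integers, so $\partial\sum_kr_kb_k=\sum_kr_k\,\partial b_k$. Since $\mathcal B$ is a fixed finite set, both $|y|$ and $|\partial y|$ are $O(qA)=O(q^2\beta^q)$. This gives property 4 for large $q$. ∎

## Appendix B
## Proof of Lemma 2

### A. One Round of the Code

Let $\mathcal C$ consist of 1, the entries of $\Theta$, and the entries of the matrices of the linear maps $u\mapsto x^b$ and $u\mapsto\mathbf Hx^b$. Apply Lemma 1 with this set, with $a=\ell+\dim u$, and with the derivations $\partial_{t,b}$.

A round has $B+n$ channel uses, and its input is a vector $w\in\mathcal U^\ell$. Each node draws its keys independently and uniformly from $\mathcal U$. All entries of $x^b$, $\mathbf Hx^b$ and $u+\Theta w$ then lie in $\mathcal Y$.

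In channel use $b\le B$, node $j$ sends $x_j^b$. Each node $i$ rounds every entry of its observation to the nearest point of $\mathcal Y$. Call the result $\Delta_i^b$.

In channel use $B+t$, node $j$ sends

$$\tilde p_{j,t}+\sum_b\partial_{t,b}\,x_j^b ,$$

and node $i$ computes

$$\tilde y_{i,t}=Y_{i,B+t}-\sum_b\partial_{t,b}\,\Delta_i^b .$$

The vector $\tilde p_{j,t}$ is formed by the rule of the linear scheme, with $\tilde y$ in place of $y$. At the end, the destination applies the linear map in (R) and rounds to $\mathcal U^\ell$, obtaining $\hat w$.

Every transmitted symbol is a fixed linear combination of noise samples, points of $\mathcal Y$, and derivatives of points of $\mathcal Y$. This is true whether or not the rounding is correct. For every $w$, the power is therefore at most

$$P_q=c\,2^{2(1+\varepsilon)\lambda q}, \tag{11}$$

where $c$ does not depend on $q$.

### B. Reliability

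Let $\mathcal E$ be the event that all noise samples at the legitimate nodes during the round have magnitude at most $\sqrt q$. It is independent of $(w,u)$, and $\Pr(\mathcal E)\to1$ as $q\to\infty$.

On $\mathcal E$, and for large $q$, the minimum distance of $\mathcal Y$ gives $\Delta^b=\mathbf Hx^b$. By (1),

$$\tilde y_t=\mathbf H\tilde p_t-\sum_b(\partial_{t,b}\mathbf H)\,x^b+Z_{B+t},$$

where $Z_{B+t}$ stacks the noise at the legitimate nodes. This is (5) with added noise. By induction on $t$, the differences $\tilde p_t-p_t$ and $\tilde y_t-y_t$ equal fixed linear functions of the noise on $\mathcal E$. Before rounding, the destination's estimate is thus within $O(\sqrt q)$ of $w$. Hence $\hat w=w$ on $\mathcal E$ for large $q$. For uniform $w$, Fano's inequality gives

$$I(w;\hat w)\ge(\ell-o(1))\,\lambda q. \tag{12}$$

### C. Secrecy

Apart from her own noise, the eavesdropper sees $\mathbf Gx^b$ in channel use $b\le B$. By (1) and (5), in channel use $B+t$ she sees

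$$v_t+\sum_b\partial_{t,b}(\mathbf Gx^b)+\mathbf G(\tilde p_t-p_t).$$

On $\mathcal E$, property (S) shows that all these vectors are functions of $u+\Theta w$ and the noise.

Define $\Xi=(1,\,u+\Theta w)$ on $\mathcal E$, and $\Xi=(0,w,u)$ otherwise. The eavesdropper's observation is always a function of $\Xi$ and the noise. Given $(w,\Xi)$, the law of the noise depends only on the first entry of $\Xi$. Her channel is therefore a degraded version of the channel from $w$ to $\Xi$.

The entries of $u+\Theta w$ lie in $\mathcal Y$, and given $w$ this vector has entropy $(\dim u)\log|\mathcal U|$. Hence

$$I(w;\Xi)\le(\dim u)\log\frac{|\mathcal Y|}{|\mathcal U|}+\Pr(\mathcal E^c)\,\ell\lambda q\le(\varepsilon\dim u+o(1))\,\lambda q. \tag{13}$$

### D. The Rate

Repeat the round with fresh keys. This creates a memoryless wiretap channel with finite alphabets, with input $w$ and outputs $\hat w$ and $\Xi$. On such a channel, every rate below $I(w;\hat w)-I(w;\Xi)$ is achievable [3], also with strong secrecy [22].

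Given $P$, take the largest $q$ with $P_q\le P$. By (11)–(13),

$$\liminf_{P\to\infty}\frac{C_s(P)}{\frac12\log P}\ge\frac{\ell-\varepsilon\dim u}{(1+\varepsilon)(B+n)} .$$

The linear scheme is fixed, so we may let $\varepsilon\to0$. ∎

## Appendix C
## Proof of Lemma 3

Discard the receive antennas of $s$ and the transmit antennas of $d$. This changes no cut matrix. Let $n_i$ be the number of receive antennas that remain at node $i$.

Index the columns of $[\,\mathbf H\ \ \mathbf I\,]$ by the transmit and receive antennas, and group them by node. Set

$$c_s=\mu,\qquad c_d=n_d-\mu,\qquad c_i=n_i\quad(i\ne s,d).$$

The cut that isolates $d$ shows that $c_d\ge0$.

By Rado's theorem [23], one can choose linearly independent columns, $c_i$ of them from each group $i$, provided that for every node set $\Omega$ the groups in $\Omega$ have total rank at least $\sum_{i\in\Omega}c_i$. This total rank is

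$$\sum_{i\in\Omega}n_i+\operatorname{rank}\mathbf H_{\Omega^c,\Omega}.$$

The sum $\sum_{i\in\Omega}c_i$ exceeds $\sum_{i\in\Omega}n_i$ only if $\Omega$ is a cut, and then by exactly $\mu$. So the condition holds. Since $\sum_ic_i=\sum_in_i$, the chosen columns form a basis.

Keep the transmit antennas that were chosen and the receive antennas that were not chosen. The submatrix of $\mathbf H$ on these antennas is nonsingular. The source keeps $\mu$ transmit antennas, the destination keeps $\mu$ receive antennas, and every other node keeps equally many of each kind.

Pair the kept antennas within each relay. Let each kept transmit antenna repeat what its partner received one step earlier. Write the nonsingular submatrix as

$$\begin{pmatrix}\mathbf A&\mathbf B\\ \mathbf C&\mathbf F\end{pmatrix},$$

with the rows of $d$ and the columns of $s$ first, and with the relay rows and columns ordered by the pairing. If $z$ denotes the unit delay, the transfer matrix from $s$ to $d$ is

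$$\mathbf T(z)=\mathbf A+\mathbf B(z^{-1}\mathbf I-\mathbf F)^{-1}\mathbf C .$$

By the Schur complement formula,

$$\det(\mathbf F-z^{-1}\mathbf I)\,\det\mathbf T(z)=\det\begin{pmatrix}\mathbf A&\mathbf B\\ \mathbf C&\mathbf F-z^{-1}\mathbf I\end{pmatrix}.$$

The right side is a polynomial in $z^{-1}$ with a nonzero constant term. Hence $\mathbf T(z)$ is invertible over $\mathbf R(z)$, and $z^\tau\mathbf T(z)^{-1}$ is a power series in $z$ for some $\tau\ge0$. Applying this causal filter to its first $n$ outputs, the destination recovers the first $n-\tau$ input vectors of the source. ∎

## Appendix D
## Proof of Lemma 4

### A. A Discrete Description of the Network

Relays may forward their receiver noise, which makes differential entropies awkward to use. We first replace the network by an exchange of discrete messages, without changing the law of any signal. The method is the dyadic decomposition of Li and El Gamal [24].

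Let $f$ be a Gaussian density with mean $\theta$ and variance $1/(N-1)$. For $k\ge0$, let $f_k$ be equal, on each dyadic interval of length $2^{-k}$, to the infimum of $f$ on that interval. Put $f_{-1}=0$. The identity $f=\sum_{k\ge0}(f_k-f_{k-1})$ expresses $f$ as a mixture of uniform laws on dyadic intervals.

Describe the random interval by its integer part $I$ and the finite binary string $\sigma$ that locates it within $[I,I+1)$. The total variation of $f$ is $2\max f$, so

$$\Pr(|\sigma|>k)=\int(f-f_k)\le2^{1-k}\max f .$$

Thus $\mathbb E|\sigma|=O(1)$ and $\mathbb E(I-\theta)^2=O(1)$, uniformly in $\theta$. Binary strings have a prefix-free code with lengths $2|\sigma|+1$. Hence $H(\sigma)=O(1)$, also when $\theta$ is random.

Now take a code of length $n$. Split the noise so that

$$Y_{i,t}=\sum_{j\ne i}(\mathbf H_{ij}X_{j,t}+Z_{ij,t}),$$

where the entries of the $Z_{ij,t}$ are independent with variance $1/(N-1)$. For each entry of $\mathbf H_{ij}X_{j,t}$, let node $j$ draw a dyadic interval as above. It passes the descriptions $M_{ij,t}=(I_{ij,t},\sigma_{ij,t})$ to node $i$. Node $i$ draws uniform points in these intervals and adds them up to form $Y_{i,t}$. The joint law of the message, inputs and observations is unchanged.

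Let $\omega_j$ be all the private randomness of node $j$, including that used for these draws. Include $W$ in $\omega_s$. Put $\bar X_{j,t}=\lfloor X_{j,t}\rfloor$ and

$$M_{j,t}=\big(\bar X_{j,t},(M_{ij,t})_{i\ne j}\big),\qquad M_t=(M_{j,t})_j .$$

Each $M_{j,t}$ is a function of $(\omega_j,M^{t-1})$. Fixing the value of $M^t$ therefore imposes a separate condition on each $\omega_j$. It follows that

$$\text{the }\omega_j\text{ are mutually independent given }M^t. \tag{14}$$

In particular, $W-M^n-\hat W$ is a Markov chain. Define

$$\rho_j=\frac1n\sum_{t=1}^nH(\bar X_{j,t}\mid M^{t-1}).$$

We shall use a standard consequence of the Gaussian maximum entropy property. If $A$ is an integer random variable and $\mathbb E(A-\phi(C))^2\le\eta$ for some function $\phi$, then

$$H(A\mid C)\le\tfrac12\log\big(2\pi e(\eta+\tfrac1{12})\big). \tag{15}$$

Below, $n$ is taken so large that the $o(n)$ terms from Fano's inequality and the secrecy condition are at most $n$.

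### B. Proof of (7)

Fano's inequality, the secrecy condition and the Markov chain give

$$nR-o(n)\le I(W;M^n)-I(W;Y_e^n)\le H(M^n\mid Y_e^n)\le\sum_tH(M_t\mid M^{t-1},Y_{e,t}). \tag{16}$$

Extend the $a$ transmit antennas of $J$ to a set $\mathcal J$ of $\kappa$ transmit antennas. The other $E$ columns of $\mathbf G$ are independent. Hence $X_t$ can be estimated from $(\bar X_{\mathcal J,t},Y_{e,t})$ with mean square error $O(1)$, and so can every integer in $M_t$. By (15) and the bound on the strings,

$$H(M_t\mid\bar X_{\mathcal J,t},Y_{e,t})=O(1).$$

Therefore (16) gives

$$R\le\frac1n\sum_tH(\bar X_{\mathcal J,t}\mid M^{t-1})+O(1).$$

The antennas of $J$ contribute at most $\sum_{j\in J}\rho_j$. By (15), the power constraint and Jensen's inequality, each of the other $\kappa-a$ antennas contributes at most $\frac12\log P+O(1)$. This proves (7).

### C. Proof of (8)

Let $\Omega$ be the cut in Definition 4, or any cut of rank $\mu$ if $J$ is empty. Let $V_t$ consist of the integer vectors $\sum_{j\in\Omega}I_{ij,t}$ for $i\notin\Omega$, together with the strings $\sigma_{ij,t}$ for $i\notin\Omega$ and $j\in\Omega$.

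All observations of the nodes outside $\Omega$ are functions of $V^n$ and $\omega_{\Omega^c}$. Since $W$ is independent of $\omega_{\Omega^c}$,

$$nR-o(n)\le I(W;V^n\mid\omega_{\Omega^c})\le\sum_t\big[H(V_t)-H(V_t\mid V^{t-1},W,\omega_{\Omega^c})\big]. \tag{17}$$

The integer part of $V_t$ is within $O(1)$, in mean square, of $\mathbf H_{\Omega^c,\Omega}X_{\Omega,t}$. Some $\mu$ coordinates of the latter vector determine its other coordinates linearly. Apply (15) first to these $\mu$ coordinates of $V_t$, and then conditionally to the others. With Jensen's inequality and the bound on the strings, this gives

$$\frac1n\sum_tH(V_t)\le\frac\mu2\log P+O(1). \tag{18}$$

This settles the case $J=\emptyset$.

For a bottleneck $J$, put $C_t=\big(M^{t-1},(\omega_j)_{j\notin J}\big)$. Since $s\notin J$ and $J\subset\Omega$, the variable $C_t$ determines $V^{t-1}$, $W$ and $\omega_{\Omega^c}$. It also determines $X_{j,t}$ for every $j\notin J$. The matrix $\mathbf H_{\Omega^c,J}$ has full column rank, so $X_{J,t}$ can be estimated from $(V_t,C_t)$ with mean square error $O(1)$. Hence

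$$\begin{aligned}H(V_t\mid V^{t-1},W,\omega_{\Omega^c})&\ge H(V_t\mid C_t)\\&\ge H(\bar X_{J,t}\mid C_t)-H(\bar X_{J,t}\mid V_t,C_t)\\&\ge\sum_{j\in J}H(\bar X_{j,t}\mid M^{t-1})-O(1).\end{aligned}$$

The last step uses (14) and (15). Substituting this and (18) into (17) proves (8). ∎

## Appendix E
## Proof of Theorem 3

### A. Achievability

The scheme adds up key differences along an undirected path, as is done in wired networks [25]. The derivations make these differences available despite the interference.

Choose $k=(k_j)_j\in\ker\mathbf G$ that is nonzero at every hidden antenna. Fix $B$, and take $\ell=B$ and $n=B+N$. Each node has a key $u_j\in\mathbf R^B$ and forms

$$x_j^b=k_j\,u_{j,b}.$$

All derivations will vanish on $\mathbf Q(\mathbf G)$, so that $v_t=\mathbf Gp_t$ in (5).

Fix a simple path from $s$ to $d$ in the hidden graph. For each of its edges, name the endpoints $i$ and $j$ so that $\mathbf H_{ij}$ has a nonzero entry $h$ in the column of a hidden antenna. Different edges use different entries. By Fact 1, we may choose the numbers $\partial_{t,b}h$ freely for these entries, and set the derivatives of all other entries of $\mathbf H$ to zero.

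The vector $k$ is nonzero at the hidden antenna. Hence, for any chosen $\gamma_1,\dots,\gamma_n\in\mathbf R^B$, we can make this edge contribute $\gamma_t^{\mathsf T}u_j$ to one entry of $y_{i,t}$ in (5).

Each node $i$ forms a scalar $a_{i,t}$ by summing the entries of $y_{i,t}$ and subtracting $\gamma_t^{\mathsf T}u_i$ for each path edge at which it is the receiving endpoint. The source also adds a linear function of $w+u_s$, which may depend on $t$. At time $t+1$, each node $j\ne d$ sets all entries of $p_{j,t+1}$ equal to $a_{j,t}$. We take $a_{j,0}=0$ and $p_{d,t}=0$. Then

$$a_{i,t}=\sum_{j\ne d}g_{ij}\,a_{j,t-1}+e_{i,t}, \tag{19}$$

where $g_{ij}$ is the sum of the entries of $\mathbf H_{ij}$. The input $e_{i,t}$ consists of the terms $\gamma_t^{\mathsf T}(u_j-u_i)$ and, at the source, the chosen function of $w+u_s$.

Let $i\in\mathcal R$, and let $\tau_i\le N-1$ be its directed distance to $d$. In (19), the impulse response from $e_i$ to $a_d$ vanishes at delays below $\tau_i$. At delay $\tau_i$, it is the sum over shortest paths of the products of the $g$'s along them. This is a nonzero polynomial with integer coefficients in the nonzero entries of $\mathbf H$, so it does not vanish. By triangularity, the map

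$$(e_{i,1},\dots,e_{i,n})\longmapsto(a_{d,N+1},\dots,a_{d,N+B})$$

is onto $\mathbf R^B$.

We can therefore choose the $\gamma_t$ of each edge so that the edge contributes $u_j-u_i$, or its negative, to these $B$ outputs. We can likewise make the source contribute $w+u_s$. Choose the signs so that the sum telescopes along the path. The destination obtains $w+u_d$, and (R) holds.

Every $p_t$ is a function of the vectors $u_j+w$, because all inputs to (19) are. Let $\mathbf G_j$ denote the columns of $\mathbf G$ that belong to node $j$. Since $\mathbf Gk=0$,

$$\mathbf Gx^b=\sum_j\mathbf G_jk_j\,(u_{j,b}+w_b).$$

Thus (S) holds with $\Theta w=(w,\dots,w)$. Lemma 2 gives $D\ge B/(2B+N)$, and we let $B\to\infty$.

### B. Converse

Nodes in $\mathcal R$ hear no node outside $\mathcal R$. If $s\notin\mathcal R$, the destination's observations are independent of $W$, and $C_s(P)=0$.

Otherwise, let $\mathcal D$ be the component of $d$ in the hidden graph, and let $\mathcal S=\mathcal R\setminus\mathcal D$. Then $s\in\mathcal S$. Use the discrete description of Appendix D-A, which needs no assumption on the gains. Links into $\mathcal R$ from outside carry only noise, so let their receivers generate this noise themselves.

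Let $F_t$ collect the messages $M_{ij,t}$ that pass between $\mathcal S$ and $\mathcal D$, in either direction. The two sides have independent randomness and interact only through $F^n$. As in (14), $W-F^n-\hat W$ is a Markov chain. As in (16),

$$nR-o(n)\le\sum_tH(F_t\mid Y_{e,t}).$$

Every nonzero gain between the two sides comes from an exposed antenna. Each vector $\mathbf H_{ij}X_{j,t}$ that crosses is therefore a linear function of $\mathbf GX_t$, and can be estimated from $Y_{e,t}$ with mean square error $O(1)$. By (15) and the bound on the strings, $H(F_t\mid Y_{e,t})=O(1)$. Hence $C_s(P)=O(1)$. ∎
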